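# Hole probability of free fermions at finite temperature: convex domains and a transition at the inradius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability $P$ that a bounded convex domain $\Omega\subset\mathbb R^d$ contains no particle of a free Fermi gas at temperature $0<T\le T_F$. Let $\ell$ be the smaller of the inradius of $\Omega$ and the thermal correlation length $\xi_T$. We prove that $-\log P$ is an explicit integral over the inner parallel bodies of $\Omega$, with relative error $O(\log(k_F\ell)/k_F\ell)$ as $k_F\ell\to\infty$, uniformly in shape and temperature. For a ball this gives the scaling function in closed form and proves the transition of order $\frac32(d+1)$ predicted by Del Vecchio Del Vecchio, Le Doussal and Schehr. Every convex shape has a transition when $\xi_T$ equals its inradius, and the order depends on the shape. The formula extends to dispersions that are increasing concave functions of $k^2$ with integrable Fermi factor. For any $C^2$ dispersion of at least power growth in $d\ge2$, and convex domains in which a ball rolls freely, we compute the rate above an explicit scaled temperature and show that this phase must end.

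---

The positions of noninteracting fermions in equilibrium form a determinantal point process [1,2]. One of the simplest observables that involves its correlations of all orders is the probability that a region $\Omega$ is empty. In units $m=\hbar=k_B=1$, it is the Fredholm determinant

$$P(\Omega,T)=\mathrm{Det}(I-\Pi_\Omega\,\sigma\,\Pi_\Omega),\qquad \sigma(k)=\frac1{1+e^{\beta(\varepsilon(k)-\mu)}} .\tag{1}$$

Here $\beta=1/T$, $\Pi_\Omega$ restricts a function to $\Omega$, and $\sigma$ acts as a Fourier multiplier. Unless stated otherwise $\varepsilon(k)=k^2/2$, and $k_F$ is fixed by the density through $\int\sigma\,dk=\omega_dk_F^d$, where $\omega_d$ is the volume of the unit ball $B$. We write $T_F=k_F^2/2$ and $\xi_T=k_F/(\pi T)$.

At fixed $T$ and large size $R$, Widom's theorem [3] gives $-\log P\propto R^d$, together with a surface correction. At $T=0$ a ball has $-\log P\propto R^{d+1}$ [2,4]. Hole probabilities have now been measured in a two-dimensional gas [5].

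Del Vecchio Del Vecchio, Le Doussal and Schehr [6] studied the regime $R\sim\xi_T$ between these limits. A heuristic Coulomb gas calculation in each angular momentum sector led them to $-\log P\simeq(k_FR)^{d+1}\Phi_d(u)$ for a ball, where $u=2TR/k_F$. They found a transition of order $\frac32(d+1)$ at $u=2/\pi$, and asked what happens for other shapes and whether $\Phi_d$ is universal.

In $d=1$ the transition is a theorem of Xu [7]. For a single angular sector of fixed index, Huang, Xu and Zhao [8] established it for the logarithmic derivative of the determinant. The low temperature trace formulas of [9] hold in higher dimension, but require Hölder continuous test functions, which excludes $\log(1-x)$. Pluripotential theory [10,11] describes analogous determinants on spaces of polynomials by a Monge–Ampère energy, which is not explicit in general.

In this Letter we solve the problem for every convex domain, in every dimension. All domains are bounded, open and nonempty. We set

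$$\Omega_t=\{x:\mathrm{dist}(x,\Omega^c)>t\},\qquad c_d=\frac{\omega_{d+1}}{(2\pi)^d}.$$

The inradius is $r=\sup\{t:\Omega_t\neq\emptyset\}$, and $|\partial\Omega|$ is the surface area (equal to 2 in $d=1$). Constants $C$ depend only on $d$. There are three results.

(i) *The free gas at low temperature.*

**Theorem 1.** *Let $d\ge1$, $0<T\le T_F$, $\ell=\min(r,\xi_T)$, and*

$$F=c_d\,k_F^{d+1}\int_0^{\xi_T}\Big(1-\frac{t^2}{\xi_T^2}\Big)^{\frac{d+1}2}|\Omega_t|\,dt .\tag{2}$$

*If $\Omega$ is convex and $k_Fr\ge1$, then*

$$-Ck_F^d|\Omega|\log(2+k_F\ell)\le-\log P(\Omega,T)-F\le Ck_F^d|\Omega| .\tag{3}$$

*The left inequality holds for every domain, convex or not.*

For convex $\Omega$ one has $|\Omega_t|\ge(1-t/r)^d|\Omega|$ when $t<r$. Thus $F$ is of order $k_F^{d+1}\ell|\Omega|$, and the relative error is $O(\log(k_F\ell)/k_F\ell)$. In particular, for a fixed convex shape and $k_FR\to\infty$ at fixed $u>0$,

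$$\frac{-\log P(R\Omega,T)}{(k_FR)^{d+1}}\to\Phi_\Omega(u)=c_d\int_0^r\Big(1-\frac{\pi^2u^2t^2}4\Big)_+^{\frac{d+1}2}|\Omega_t|\,dt .\tag{4}$$

Since $c_d\omega_d=2/(d+1)!$, the unit ball gives

$$\Phi_d(u)=\frac2{(d+1)!}\int_0^1(1-t)^d\Big(1-\frac{\pi^2u^2t^2}4\Big)_+^{\frac{d+1}2}dt .\tag{5}$$

This reproduces both branches given in [6] for $d=1,2,3$ (see End Matter). Formula (4) also locates all the transitions of any convex shape.

**Corollary.** *Let $\Omega$ be convex and $u_c=2/(\pi r)$.*

*(a) $\Phi_\Omega$ is real analytic at $u>0$ if and only if $t\mapsto|\Omega_t|$ is real analytic at $t=2/(\pi u)$. In particular it is singular at $u_c$ and analytic for $u<u_c$.*

*(b) Suppose that, just below $t=r$, $|\Omega_t|$ coincides with a function that is analytic at $r$ and has a zero of order $\nu$ there. Then the branch $u>u_c$ continues analytically across $u_c$. For $u<u_c$ it differs from $\Phi_\Omega$ by a nonzero multiple of $(u_c-u)^{\nu+(d+3)/2}$ to leading order.*

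*(c) For each $u$, balls are the only maximizers of $\Phi_\Omega(u)$ among convex domains of given volume.*

A ball has $\nu=d$, hence order $\frac32(d+1)$. A box with a single shortest side has $\nu=1$, hence order $\frac12(d+5)$.

(ii) *Other isotropic dispersions, at any temperature.* Define the potential $V=-\log(1-\sigma)$. The property that we use is a decomposition into layers,

$$V(k)=2\int_0^\infty\sqrt{(a(t)^2-k^2)_+}\;dt,\qquad a\ge0\ \text{nonincreasing}.\tag{6}$$

It holds when $V=f(k^2)$ is integrable and $f$ is continuous, convex and nonincreasing on $[0,\infty)$. In that case

$$a(t)=\sup\{b>0:M(b)>t\},\qquad M(b)=\frac2\pi\int_0^\infty|f'(b^2+p^2)|\,dp ,\tag{7}$$

with $\sup\emptyset=0$. This covers every $\varepsilon$ that is a continuous, increasing, concave function of $k^2$ with $\sigma$ integrable. For the free gas, $M$ also appears in the equation for the edge of the Coulomb gas in [6].

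**Theorem 2.** *Let $V$ be bounded, integrable and of the form (6), and let $\xi=\sup\{t:a(t)>0\}$. Choose $\kappa>0$ with $\int\sigma\,dk\le\kappa^d$ and $\int_0^{1/\kappa}a^{d+1}dt\le\kappa^d$. Put $\ell=\max(1/\kappa,\min(r,\xi))$ and*

$$\mathcal F=c_d\int_0^\infty a(t)^{d+1}|\Omega_t|\,dt .\tag{8}$$

*If $\Omega$ is convex and $\kappa r\ge1$, then*

$$-C\kappa^d\ell|\partial\Omega|\log(2+\kappa\ell)\le-\log P-\mathcal F\le C\kappa^d\ell|\partial\Omega| .\tag{9}$$

*For every domain, $-\log P\ge\mathcal F-C\kappa^d|\Omega|\log(2+\kappa\ell)$.*

The scaling function is therefore not universal. For relativistic fermions the transition of a ball moves away from $R=v_F/(\pi T)$, and it disappears when they are massless (see End Matter).

(iii) *General Fermi surfaces.* Without isotropy, the high-$u$ phase can still be computed. Write $\check v(x)=(2\pi)^{-d}\int v(k)e^{ik\cdot x}dk$. Let $J_j(x_1,\dots,x_j)$ be the $j$-volume of the parallelepiped spanned by $x_1,\dots,x_j$, times the $(d-j)$-volume of the projection of $\Omega$ onto their orthogonal complement. Thus $J_0=|\Omega|$, and $J_j=0$ on linearly dependent vectors.

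**Theorem 3.** *Let $d\ge2$ and $\varepsilon\in C^2(\mathbb R^d)$, with $\varepsilon(k)\ge|k|^\alpha$ for some $\alpha>0$ and all large $|k|$. Fix $\mu>\min\varepsilon$ and set $v=(\mu-\varepsilon)_+$. Let $\Delta$ be the diameter of the Fermi sea $\{\varepsilon<\mu\}$, and $\Lambda$ the supremum over the sea of the largest eigenvalue of $D^2\varepsilon$. Let $\Omega=\Omega'+r_0B$, with $\Omega'$ compact and convex and $r_0>0$.*

*If $\beta=\theta R$ with $0<\theta\le2\pi r_0/(\Lambda\Delta)$, then*

$$\lim_{R\to\infty}\frac{-\log P(R\Omega,T)}{R^{d+1}}=\sum_{j=0}^d\frac{(-1)^j\theta^{j+1}}{(j+1)!}\int J_j\;\check v(x_1)\cdots\check v(x_j)\,\check v(-x_1-\dots-x_j)\,dx_1\cdots dx_j .\tag{10}$$

*Each integral is understood as its limit under mollification of $v$, and this limit exists. Moreover, subsequential limits of the left side exist as functions of $\theta\in(0,\infty)$, and none of them is real analytic on all of $(0,\infty)$.*

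For the free gas and a ball, the condition on $\theta$ is exactly $u\ge2/\pi$, so the constant $2\pi$ is optimal. The terms $j=0,1$ are Widom's. Higher corrections for a fixed symbol were studied by Roccaforte [12]. Here the symbol varies exponentially with $R$, and all $d+1$ terms have the same order.

We now outline the proofs, which are given in full in the Supplementary Material. We switch on the layers of (6) one at a time, starting with the widest. As in [10], the derivative of the logarithm of the determinant is an integral against the momentum density of a projection. After time $t$, this projection acts on wave packets of momentum $|k|<a(t)$ approximately as the restriction to $\Omega_t$. The next layer therefore costs

$$|\Omega_t|\int\frac{dk}{(2\pi)^d}\,2\sqrt{(a(t)^2-k^2)_+}\;dt=c_d\,a(t)^{d+1}|\Omega_t|\,dt ,$$

which gives (8).

To justify this we compare $\Omega$ with its supporting half-spaces and its inscribed balls, in the spirit of Kac's treatment of the heat trace [13]. A half-space is handled by an exact Wiener–Hopf factorization. A ball is handled by a multiplier of exponential type, built from a one-dimensional Schrödinger equation. For Theorem 3, the half-space bound is forced to be sharp by a sum rule. This last device is familiar from Bergman kernel asymptotics [14].

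In summary, the finite temperature hole probability of a convex domain is governed by the distribution of the distance to its boundary. Our error bounds are too large to resolve the critical window of width $(k_FR)^{-2/3}$ conjectured in [6]. For nonconvex domains we prove only one inequality. The other cannot hold in general, since removing a closed null set changes $\Omega_t$ but not $P$. The low-$u$ phase for a general Fermi surface also remains open.

## End Matter

### The ball

For $u\ge2/\pi$, expanding $(1-t)^d$ in (5) gives, with $\mathrm B$ the beta function,

$$\Phi_{d,+}(u)=\frac1{(d+1)!}\sum_{j=0}^d(-1)^j\binom dj\,\mathrm B\Big(\frac{j+1}2,\frac{d+3}2\Big)\Big(\frac2{\pi u}\Big)^{j+1}.$$

For example $\Phi_{2,+}=\frac1{8u}-\frac8{15\pi^2u^2}+\frac1{12\pi^2u^3}$. For $u\le2/\pi$ and odd $d$, (5) is a polynomial in $u^2$, for example $\Phi_3=\frac1{48}-\frac{\pi^2u^2}{1440}+\frac{\pi^4u^4}{53760}$. As $y=1-\pi u/2\downarrow0$,

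$$\Phi_d-\Phi_{d,+}\sim(-1)^{d+1}\frac{2^{(d+3)/2}}{(d+1)!}\,\mathrm B\Big(d+1,\frac{d+3}2\Big)\,y^{\frac32(d+1)} .$$

This equals the amplitude announced in [6], in every dimension. The value $\Phi_d(0)=2/((d+1)^2d!)$ is the constant of [4].

### Other shapes

A cube or a simplex has $|\Omega_t|=(1-t/r)_+^d|\Omega|$. Its scaling function is therefore a rescaling of that of the ball, $\Phi_\Omega(u)=r|\Omega|\,\Phi_d(ru)/\omega_d$. In the plane, the transition has order $9/2$ for a disc or a square, and order $7/2$ for any other rectangle.

A square of side 2 with corners rounded to radius $r_0\in(0,1)$ has $|\Omega_t|=4(1-t)_+^2-(4-\pi)(r_0-t)_+^2$. It has exactly two transitions, at $\xi_T=r_0R$ and $\xi_T=R$.

### Relativistic fermions

Let $\varepsilon=\sqrt{k^2+m_0^2}$ and fix $\mu>m_0\ge0$. Put $k_F^2=\mu^2-m_0^2$ and $v_F=k_F/\mu$. By Lemma 1(c) below, replacing $V$ by $\beta(\mu-\varepsilon)_+$ changes $\log P$ by $O(R^d)$ as $\beta,R\to\infty$. Then (7) gives

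$$M(b)=\frac\beta\pi\,\mathrm{artanh}\frac{\sqrt{(k_F^2-b^2)_+}}\mu,\qquad a(t)^2=\big(k_F^2-\mu^2\tanh^2\pi Tt\big)_+ .$$

For a ball, $\mathcal F=\frac2{(d+1)!}\int_0^Ra(t)^{d+1}(R-t)^d\,dt$. If $m_0>0$, then $a^2$ has a simple zero at $t=\mathrm{artanh}(v_F)/(\pi T)$, so a transition of order $\frac32(d+1)$ occurs when $R$ equals this length. If $m_0=0$, then $a(t)=k_F/\cosh\pi Tt$, and the scaling function is analytic for all $TR>0$.

### Fixed temperature

For the exact potential of the free gas, $M(b)=-\sqrt{\beta/2\pi}\,\mathrm{Li}_{1/2}(-e^{\beta(\mu-b^2/2)})$. Expanding $|\Omega_t|$ to first order in (8) gives, for a large convex domain,

$$\mathcal F=|\Omega|\int\frac{V\,dk}{(2\pi)^d}-\frac{d+1}2\,c_d\,|\partial\Omega|\int_0^\infty b^dM(b)^2\,db+\dots$$

These are Widom's two terms, in the form obtained in [6]. At fixed $T$ the error in (9) has the order of the second term, so that agreement is only a consistency check.

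## Supplementary Material

### I. From Fredholm determinants to a momentum density

Functions of $k$ act on $L^2(\mathbb R^d)$ as Fourier multipliers. For a real, bounded, integrable $\varphi(k)$, let $\varphi_x=\check\varphi(\cdot-x)$ be the wave packet centred at $x$. Its norm is given by $\|\varphi_x\|^2=(2\pi)^{-d}\int\varphi^2$.

A *potential* is a bounded integrable function $V\ge0$. Put $w=e^{-V}$, $\Pi=\Pi_\Omega$ and $\rho_0=|\Omega|/(2\pi)^d$. For $g\ge0$ we have $\mathrm{Tr}\,\Pi g\Pi=\rho_0\int g$. The operator $W=\Pi w\Pi$ is invertible on $L^2(\Omega)$, and $1-W$ is trace class. The quantity

$$\mathcal E(V)=-\log\mathrm{Det}\,W$$

is nondecreasing in $V$. It equals $-\log P$ when $w=1-\sigma$.

Extend $W^{-1}$ by zero outside $L^2(\Omega)$. Then $\mathcal P_V=w^{1/2}W^{-1}w^{1/2}$ is the orthogonal projection onto $w^{1/2}L^2(\Omega)$. Its momentum density is $\rho_V(k)=\sum_j|\hat e_j(k)|^2$, where $(e_j)$ is an orthonormal basis of its range and the Fourier transform is unitary. Computing $\sum_j\|\varphi e_j\|^2$ in momentum space and in real space gives

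$$\int\varphi^2\rho_V\,dk=\int\|\mathcal P_V\varphi_x\|^2\,dx .\tag{S1}$$

**Lemma 1.** *Let $V,V'$ be potentials.*

*(a) $\rho_V\ge w\rho_0$ and $\int(\rho_V-w\rho_0)=\rho_0\int(1-w)$. Hence $\int(\rho_V-\rho_0)=0$.*

*(b) If $V_t=V_0+\int_0^tg_s\,ds$ are uniformly bounded potentials and $\int_0^t\|g_s\|_1ds<\infty$, then $\mathcal E(V_t)-\mathcal E(V_0)=\int_0^tds\int g_s\,\rho_{V_s}dk$.*

*(c) $|\mathcal E(V)-\mathcal E(V')|\le\rho_0\|V-V'\|_1+\rho_0\|V-V'\|_\infty\int(2-e^{-V}-e^{-V'})$.*

*(d) If $V\le V'$, then $e^V\rho_V\le e^{V'}\rho_{V'}$ and $\mathcal E(V')-\mathcal E(V)\le\int(V'-V)\rho_V$.*

*Proof.* (a) The function $\rho_V-w\rho_0$ is the momentum density of the positive operator $w^{1/2}(W^{-1}-\Pi)w^{1/2}$. The trace of this operator is $\mathrm{Tr}(1-W)$.

(b) The path $t\mapsto W_t$ is absolutely continuous in trace norm, with derivative $-\Pi g_tw_t\Pi$. Apply Jacobi's formula.

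(c) Apply (b) to the segment from $V$ to $V'$, and use (a).

(d) The first claim follows from $W^{-1}\le W'^{-1}$. Next, $\mathrm{Det}\,W'/\mathrm{Det}\,W$ is the determinant of the compression of $e^{V-V'}$ to the range of $\mathcal P_V$. In an eigenbasis $(e_j)$ of this compression, Jensen's inequality gives $-\log\langle e_j,e^{V-V'}e_j\rangle\le\langle e_j,(V'-V)e_j\rangle$. Sum over $j$. ∎

### II. The decomposition into layers

We first check (7). For almost every $b$, the set $\{t:a(t)>b\}$ has length $M(b)$. The right side of (6) therefore equals

$$2\int_0^\infty M\big(\sqrt{k^2+q^2}\big)\,dq=\frac1\pi\int_{\mathbb R^2}|f'(k^2+|p|^2)|\,dp=f(k^2).$$

The rest of this section and Sections III and IV prove Theorem 2. By rescaling we take $\kappa=1$. Then

$$\int(1-w)\le1,\qquad \int_0^1a^j\,dt\le1\ \ (1\le j\le d+1),\qquad a(t)\le1\ \ (t\ge1).\tag{S2}$$

Set $g_t=2\sqrt{(a(t)^2-k^2)_+}$ and $V_t=\int_0^tg_s\,ds$. Let $w_t,W_t,\mathcal P_t,\rho_t$ be the objects attached to $V_t$. By Lemma 1(b),

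$$\mathcal E(V_t)=\int_0^tI(s)\,ds,\qquad I(t)=\int g_t\rho_t\,dk .\tag{S3}$$

Fix $t>0$ with $a=a(t)>0$. Let $\chi$ be a real bounded function supported in $[1,2]$, with $\int\chi(s)^2s^{-3/2}ds=2$. For $0<\lambda<1$ put

$$\varphi^\lambda(k)=\chi\Big(\frac{1-k^2/a^2}\lambda\Big),\qquad\text{so that}\qquad g_t=a\int_0^1(\varphi^\lambda)^2\,\frac{d\lambda}{\sqrt\lambda}.\tag{S4}$$

The support of $\varphi^\lambda$ lies in $\{|k|<a\}$ and has volume at most $Ca^d\lambda$. Also $(2\pi)^{-d}\int g_t=c_da^{d+1}$.

### III. Upper bound: comparison with half-spaces

In this section $\Omega$ is convex, $r\ge1$, and $h$ is the support function of $\Omega$. We use three standard facts [15]. Surface area is monotone under inclusion of convex sets, $|\Omega|-|\Omega_t|=\int_0^t|\partial\Omega_s|ds$, and

$$|\Omega|/r\le|\partial\Omega|\le d|\Omega|/r .\tag{S5}$$

The first two give, for convex $\tilde\Omega\supset\Omega$,

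$$|\tilde\Omega_t|-|\Omega_t|\le|\tilde\Omega|-|\Omega| .\tag{S6}$$

#### A. An exact inequality

**Lemma 2.** *Let $n$ be a unit vector and $H_n=\{x:x\cdot n\le h(n)-t\}$. If $\phi\in L^2$ has Fourier support in $\{|k|\le a(t)\}$, then $\|\mathcal P_t\phi\|\le\|\Pi_{H_n}\phi\|$.*

*Proof.* Write $k=k_\perp+\zeta n$ and $q_s=(a(s)^2-k_\perp^2)_+$. For $\mathrm{Im}\,\zeta>0$ define, with the principal square root,

$$G(k_\perp,\zeta)=\exp\Big(-\int_0^t\sqrt{q_s-\zeta^2}\,ds\Big).$$

The real part of $\sqrt{q-\zeta^2}$ increases with $q$ and equals $\mathrm{Im}\,\zeta$ at $q=0$. Hence $e^{-it\zeta}G$ is analytic and bounded by 1 in the upper half-plane. By the Paley–Wiener theorem, the multiplier $G$ maps functions supported in $\{x\cdot n\le h(n)\}$ to functions supported in $H_n$.

For real $\zeta$ we have $G=Uw_t^{1/2}$ with $|U|=1$. If $|k|\le a(t)$, all the square roots are real, because $a$ is nonincreasing. So $U=1$ there. The unitary $U$ thus maps the range of $\mathcal P_t$ into $L^2(H_n)$ and fixes $\phi$. For a unit vector $e$ in that range, $|\langle e,\phi\rangle|=|\langle Ue,\phi\rangle|\le\|\Pi_{H_n}\phi\|$. ∎

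#### B. The cost of one layer

**Lemma 3.** $I(t)\le c_da^{d+1}|\Omega_t|+C(1+a^d)|\partial\Omega|$.

*Proof.* Take a fixed smooth $\chi$ in (S4), and set $\lambda_0=\min(1,(ar)^{-2})$. The range $\lambda<\lambda_0$ contributes at most $(C/r)1_{|k|<a}$ to $g_t$. By Lemma 1(a), (S2) and (S5), it contributes at most $C(1+a^d)|\partial\Omega|$ to $I(t)$.

For $\lambda_0\le\lambda<1$ we cut the shell into caps, as is done for Bochner–Riesz multipliers [16]. A smooth quadratic partition of unity on the sphere, at angular scale $\sqrt\lambda$, writes $(\varphi^\lambda)^2$ as a sum of $O(\lambda^{-(d-1)/2})$ squares $\varphi^2$. No cutting is needed if $\lambda\ge1/4$.

Consider one piece $\varphi$, centred on a direction $e$. In the coordinates $k/a=(1+\lambda p)e+\sqrt\lambda\,q$ with $q\perp e$, the argument of $\chi$ is $-2p-\lambda p^2-q^2$. So in these coordinates $\varphi$ has uniformly bounded support and derivatives. Let $\|\cdot\|_K$ be the norm whose unit ball is

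$$K=\frac{[-e,e]}{a\lambda}+\frac{\bar B}{a\sqrt\lambda}.$$

Rescaling the Fourier integral gives

$$\int|\check\varphi(y)|^2(1+\|y\|_K)^d\,dy\le Ca^d\lambda^{(d+1)/2}.\tag{S7}$$

Put $D_s=(\Omega+sK)_t$. If $x\notin D_s$, there is a unit vector $n$ with $x\cdot n\ge h(n)+sh_K(n)-t$. Every $y\in H_n$ then satisfies $\|y-x\|_K\ge s$. By Lemma 2, $\|\mathcal P_t\varphi_x\|^2\le\int_{\|y\|_K\ge s}|\check\varphi|^2$. Taking the supremum of such $s$ (or the trivial bound if there is none), we get

$$\|\mathcal P_t\varphi_x\|^2\le\int|\check\varphi(y)|^2\,1\big[x\in D_{\|y\|_K}\big]\,dy .$$

Integrating over $x$ and using (S1),

$$\int\varphi^2\rho_t\le\int|\check\varphi(y)|^2\,|D_{\|y\|_K}|\,dy .\tag{S8}$$

Place the origin at the centre of a largest inscribed ball, and put $b=s/(ar\sqrt\lambda)$. Then $b\le s$, since $\lambda\ge\lambda_0$, and $\Omega+sK\subset(1+b)\Omega+s[-e,e]/(a\lambda)$. Adding a segment to a convex set increases its volume by at most the length of the segment times half the surface area. By (S6) and (S5),

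$$|D_s|-|\Omega_t|\le\big((1+b)^d-1\big)|\Omega|+\frac{s(1+b)^{d-1}}{a\lambda}|\partial\Omega|\le C(1+s)^d\,\frac{|\partial\Omega|}{a\lambda}.$$

Insert this in (S8), use (S7), and sum over the caps:

$$\int(\varphi^\lambda)^2\rho_t\le\frac{|\Omega_t|}{(2\pi)^d}\int(\varphi^\lambda)^2+Ca^{d-1}|\partial\Omega| .$$

Multiplying by $a\lambda^{-1/2}$ and integrating over $\lambda$ proves the lemma. ∎

Let $t_1=\min(2r,\xi)\le2\ell$. By (S2), (S3) and Lemma 3, $\mathcal E(V_{t_1})\le\mathcal F+C\ell|\partial\Omega|$. If $\xi\le2r$, then $V_{t_1}=V$, and the upper bound in (9) is proved.

#### C. Layers beyond the inradius

Suppose that $\xi>2r$, and take $t=2r$. Let $Y$ be the multiplier $1_{|k|\le a(t)}$.

The closed half-spaces $H_n$ have empty intersection, and finitely many of them have bounded intersection. By compactness and Helly's theorem, some $d+1$ of them have empty intersection. Their indicator functions sum to at most $d$. Summing Lemma 2 over these half-spaces gives $\|Y\mathcal P_t\|^2=\|\mathcal P_tY\|^2\le d/(d+1)$.

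Hence every $\psi$ in the range of $\mathcal P_t$ satisfies $\|\psi\|^2\le(d+1)\|(1-Y)\psi\|^2$. Since $w=w_t$ for $|k|>a(t)$, this yields $W_t\le(d+1)W$. Also $0\le w_t-w\le Yw_t$. Therefore

$$\mathcal E(V)-\mathcal E(V_t)\le\mathrm{Tr}\,W^{-1}(W_t-W)\le(d+1)\,\mathrm{Tr}\,W_t^{-1}(W_t-W)\le(d+1)\int_{|k|\le a(t)}\rho_t .$$

By Lemma 1(a) and (S2), the right side is at most $C|\Omega|$. Here $\ell=r$, so $|\Omega|\le\ell|\partial\Omega|$. This completes the upper bound in (9).

### IV. Lower bound: comparison with balls

Now $\Omega$ is any domain, $0<t\le\ell$, and $a=a(t)>0$.

#### A. A multiplier of exponential type

For $E\in\mathbb C$, solve

$$y''(s)=(a(s)^2-E)\,y(s),\qquad y(0)=0,\quad y'(0)=1,$$

and put $m(E)=y(t)/t$. The coefficient is integrable on $(0,t)$ by (S2). The usual Volterra iteration shows that $m$ is entire, and that $m(E)e^{-t|\mathrm{Im}\sqrt E|}$ is bounded. On $\mathcal D=\mathbb C\setminus[a^2,\infty)$ define

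$$\Theta(E)=\int_0^t\sqrt{a(s)^2-E}\;ds,\qquad A(E)=m(E)e^{-\Theta(E)} .$$

The function $\mathrm{Re}\,\Theta$ extends continuously to $\mathbb C$, and $w_t(k)^{1/2}=e^{-\mathrm{Re}\,\Theta(k^2)}$.

**Lemma 4.** *(a) $|w_t^{1/2}(k)\,m(k^2)|\le1$ on $\mathbb R^d$, and the multiplier $m(k^2)$ enlarges supports by a distance at most $t$.*

*(b) If $0\le E_0<a^2$ and $|E-E_0|\le\frac12(a^2-E_0)$, then $|A(E)|\ge(e\ell)^{-3}$.*

*Proof.* For real $E$ put $p(s)=\sqrt{(a(s)^2-E)_+}$ and $S(s)=\int_0^sp$. We claim that

$$|y(t)|\le te^{S(t)},\qquad\text{and}\qquad y(t)\ge\tau e^{S(t)-S(\tau)}\ \text{ if } E<a^2,\ 0<\tau\le t .\tag{S9}$$

Both sides are continuous in $a(\cdot)^2\in L^1(0,t)$. We may therefore assume that $a(\cdot)$ is smooth and strictly decreasing on $[0,t]$.

As long as $p>0$ we have $y,y'\ge0$ and $(y'+py)'=p(y'+py)+p'y\le p(y'+py)$. Hence $y'\le e^S$. Once $p$ has vanished, $y$ is concave until the first zero $s_1$ of $y'$. So $0\le y'\le e^S$ and $0\le y\le te^{S(t)}$ up to $\min(s_1,t)$. After $s_1$, the quantity $y^2+y'^2/(E-a(s)^2)$ is nonincreasing, so $|y|\le y(s_1)$. This proves the first inequality.

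If $E<a^2$, then $(y'-py)'\ge-p(y'-py)$, so $y'\ge py$ on $[0,t]$. Since $y(\tau)\ge\tau$, the second inequality follows.

The first inequality in (S9) is the bound in (a). For $z\in\mathbb C^d$ we have $|\mathrm{Im}\sqrt{z\cdot z}|\le|\mathrm{Im}\,z|$. The statement on supports thus follows from the Paley–Wiener–Schwartz theorem.

For (b), note that $\mathrm{Re}\,\Theta\ge t|\mathrm{Im}\sqrt E|$. So $A$ is bounded on $\mathcal D$, and $|A|\le1$ on the cut by (S9). The Phragmén–Lindelöf principle gives $|A|\le1$ on $\mathcal D$. The zeros of $m$ are the Dirichlet eigenvalues of $-\partial_s^2+a(s)^2$ on $(0,t)$, and these lie in $(a^2,\infty)$. Thus $-\log|A|$ is a nonnegative harmonic function on $\mathcal D$.

Take $\tau=\min(1,t)$ in (S9). Since $S(\tau)\le\int_0^1a\le1$, we get $A(E_0)\ge1/(e\ell)$. Harnack's inequality on the disc of radius $a^2-E_0$ gives (b). ∎

#### B. Wave packets inside the domain

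Let $N=\lceil2+\log\ell\rceil$, and use $\chi(s)=b_N[(s-1)(2-s)]_+^N$ in (S4). The normalizing constant satisfies $b_N\le C^N$.

Fix $x\in\Omega_t$ and let $\delta=\mathrm{dist}(x,\Omega^c)-t>0$. Put $\psi=\varphi^\lambda/A(k^2)$, so that $\varphi^\lambda=w_t^{1/2}m\,\psi$. By Lemma 4(a), $m\,\Pi_{x+\delta B}\psi_x$ belongs to $L^2(\Omega)$. So $w_t^{1/2}m\,\Pi_{x+\delta B}\psi_x$ lies in the range of $\mathcal P_t$, and

$$\|(1-\mathcal P_t)\varphi_x^\lambda\|^2\le\int_{|y|>\delta}|\check\psi(y)|^2dy .\tag{S10}$$

Let $k$ lie in the support of $\psi$, so that $a^2-k^2\ge a^2\lambda$. A complex shift of one coordinate of $k$ by at most $a\lambda/5$ changes $k^2$ by at most $a^2\lambda/2$. On its support, $\psi$ is a polynomial divided by $A(k^2)$. By Lemma 4(b), this expression is analytic and bounded by $C^N$ under such shifts. Cauchy's estimate gives $|\partial_j^N\psi|\le(CN/(a\lambda))^N$.

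Since $\psi$ vanishes to order $N$ on the boundary of its support, it belongs to the Sobolev space $H^N$. Plancherel's theorem and (S10) now give

$$\|(1-\mathcal P_t)\varphi_x^\lambda\|^2\le Ca^d\lambda\,(\lambda_1/\lambda)^{2N},\qquad \lambda_1=\frac{CN}{a\delta}.$$

We use this bound for $\lambda>\lambda_1$. For $\lambda\le\lambda_1$ we use the trivial bound $\|\varphi_x^\lambda\|^2$. The integral of the latter against $a\lambda^{-1/2}d\lambda$ is at most the integral of $g_t$ over $\{1-k^2/a^2\le2\lambda_1\}$. Together,

$$a\int_0^1\|(1-\mathcal P_t)\varphi_x^\lambda\|^2\frac{d\lambda}{\sqrt\lambda}\le L(t,\delta):=Ca^{d+1}\min\Big(1,\Big(\frac N{a\delta}\Big)^{3/2}\Big).$$

Keep only $x\in\Omega_t$ in (S1), and use (S3), (S4) and $V\ge V_\ell$. This gives

$$\mathcal E(V)\ge\mathcal F-\int_0^\ell dt\int_{\Omega_t}L\big(t,\mathrm{dist}(x,\Omega^c)-t\big)\,dx .\tag{S11}$$

If $\Omega$ is convex, the coarea formula bounds the inner integral by $|\partial\Omega|\int_0^\infty L\,d\delta\le CNa(t)^d|\partial\Omega|$. With (S2), this proves the lower bound in (9).

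For a general domain, integrate first over $t$ at fixed $x$. By (S2), the range $t\le1$ contributes at most $C$. For $t\ge1$ we have $a\le1$, so $L\le C\min(1,(N/\delta)^{3/2})$, and this range contributes at most $CN$. The error in (S11) is therefore at most $CN|\Omega|$. Theorem 2 is proved. ∎

### V. The low temperature regime

#### A. Proof of Theorem 1

Let $V_*=\beta(T_F-k^2/2)_+$. Formula (7) gives

$$M(b)=\frac\beta\pi\sqrt{(k_F^2-b^2)_+},\qquad a(t)=k_F\sqrt{(1-t^2/\xi_T^2)_+}\;.$$

Thus $\mathcal F=F$, and Theorem 2 applies with $\kappa=2k_F$. Note that $\xi_T\ge1/\kappa$, because $T\le T_F$. In the convex case $\ell|\partial\Omega|\le d|\Omega|$ by (S5). So Theorem 1 holds with $\mathcal E(V_*)$ in place of $-\log P$.

The true potential is $V=\log(1+e^{\beta(\mu-k^2/2)})$. The quantity $\beta(\mu-T_F)$ is a continuous function of $\beta T_F\in[1,\infty)$. It tends to zero at infinity by the Sommerfeld expansion, so it is bounded. Hence $|V-V_*|\le Ce^{-k^2/k_F^2}$. Lemma 1(c) gives $|\mathcal E(V)-\mathcal E(V_*)|\le Ck_F^d|\Omega|$. ∎

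#### B. Proof of the Corollary

(a) Put $\xi=2/(\pi u)$, $X=\xi^2$, $\gamma=(d+3)/2$ and $q(s)=|\Omega_{\sqrt s}|/(2\sqrt s)$. Then

$$\xi^{d+1}\Phi_\Omega=c_d\,\Gamma(\gamma)\,\mathcal I^\gamma q(X),\qquad \mathcal I^\gamma q(X)=\frac1{\Gamma(\gamma)}\int_0^X(X-s)^{\gamma-1}q(s)\,ds .$$

For any $\gamma>0$, the operator $\mathcal I^\gamma$ preserves analyticity at a point $X_0>0$. To see this, split the integral at a point $X_1<X_0$ close to $X_0$. The part over $[0,X_1]$ is analytic near $X_0$. So is the remaining part, after the substitution $s=X_1+\tau(X-X_1)$.

The converse follows from $q=\partial_X^j\,\mathcal I^{j-\gamma}\mathcal I^\gamma q$, for an integer $j>\gamma$. Finally, $|\Omega_t|$ is positive for $t<r$ and zero for $t\ge r$.

(b) Let $p(t)$ be the analytic function in the hypothesis. Replace $|\Omega_t|$ by $p(t)$ near $r$, on both sides, and integrate up to $\xi$ in (4). By the argument in (a), this defines a function $\Phi_+$ analytic at $u_c$. For $\xi$ slightly larger than $r$,

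$$\Phi_\Omega-\Phi_+=-c_d\int_r^\xi(1-t^2/\xi^2)^{\frac{d+1}2}p(t)\,dt .$$

As $\xi\downarrow r$, this is asymptotic to a nonzero multiple of $(\xi-r)^{\nu+\gamma}$.

(c) For $0<t<r$ we have $\Omega_t+tB\subset\Omega$. The Brunn–Minkowski inequality gives $|\Omega_t|^{1/d}\le|\Omega|^{1/d}-t\,\omega_d^{1/d}$, with equality only when $\Omega$ is a ball. Insert this in (4). ∎

### VI. General dispersion relations

We prove Theorem 3. In this section the determinants refer to the domain $R\Omega$, while $h$ is the support function of $\Omega$. Constants may depend on $\Omega$ and on the potential. Let $\tilde v$ be the convolution of $v$ with a smooth, compactly supported probability density. Until subsection D we work with $V=\theta\tilde v$, where $0<\theta\le2\pi r_0/(\Lambda\Delta)$, and write $\rho=\rho_{RV}$.

#### A. A family of convex bodies

For $k,n\in\mathbb R^d$ define

$$h_k(n)=h(n)-\frac12\int|n\cdot x|\,\check V(x)e^{-ik\cdot x}dx=h(n)+\int_0^\infty\frac{V(k+sn)+V(k-sn)-2V(k)}{2\pi s^2}\,ds .$$

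Approximating $(\cdot)_+$ by smooth convex functions shows that $D^2v\ge-\Lambda\,1_{\{\varepsilon<\mu\}}$ as a distribution. Here $\Lambda>0$, since $v$ cannot be convex.

At $|n|=1$, the Hessian of $h_k-h$ in $n$ is

$$\frac1{2\pi}\int_{\mathbb R}D^2V(k+sn)\,ds\ \ge\ -\frac{\theta\Lambda\Delta}{2\pi}\ \ge\ -r_0 .$$

It annihilates $n$ by homogeneity. Hence $h_k-h+r_0|n|$ is convex on every line avoiding the origin. As $d\ge2$, it is convex everywhere by continuity. Since $h-r_0|n|$ is the support function of $\Omega'$, the function $h_k$ is the support function of a compact convex set $\Omega(k)$. This set depends continuously on $k$.

We use the following formula for zonoids [15, Sec. 5.3]. If $Z$ has support function $\frac12\int|n\cdot x|\,d\tau(x)$ with $\tau\ge0$, then

$$|\Omega+Z|=\sum_{j=0}^d\frac1{j!}\int J_j\,d\tau^{\otimes j}.\tag{S12}$$

Each $J_j$ is continuous, even in each variable, and bounded by $C|x_1|\cdots|x_j|$.

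Split $-\mathrm{Re}(\check V(x)e^{-ik\cdot x})dx$ into its positive and negative parts, with zonoids $Z_\pm$. Then $\Omega(k)+Z_-=\bar\Omega+Z_+$. So $|\Omega(k)+(1+s)Z_-|=|\Omega+Z_++sZ_-|$ for $s\ge0$. Both sides are polynomials in $s$. Evaluating them at $s=-1$ shows that (S12) holds for the signed measure as well. The imaginary part of $\check V(x)e^{-ik\cdot x}$ is odd and does not contribute, so

$$|\Omega(k)|=\sum_{j=0}^d\frac{(-1)^j}{j!}\int J_j\prod_{i=1}^j\check V(x_i)e^{-ik\cdot x_i}\,dx_i .\tag{S13}$$

Thus $|\Omega(k)|-|\Omega|$ is the Fourier transform of a bounded, continuous, integrable function of $x_1+\dots+x_j$. This function vanishes at the origin, because vectors with zero sum are linearly dependent.

Let $\chi_Q(k)=\chi_1(k/Q)$, where $0\le\chi_1\le1$ is smooth, compactly supported, and equal to 1 on $B$. The functions $\check\chi_Q$ form an approximate identity. Hence

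$$\lim_{Q\to\infty}\int\chi_Q(k)\big(|\Omega(k)|-|\Omega|\big)\,dk=0 .\tag{S14}$$

#### B. Upper bound on the density

We claim that, for continuous compactly supported $g\ge0$,

$$\limsup_{R\to\infty}R^{-d}\int g\rho\le(2\pi)^{-d}\int g(k)|\Omega(k)|\,dk .\tag{S15}$$

For a unit vector $n$ put $V^n(k)=\int_{x\cdot n<0}\check V(x)e^{-ik\cdot x}dx$. This function is bounded and analytic in $\zeta=k\cdot n$ in the upper half-plane. For real $k$,

$$\mathrm{Re}\,V^n=V/2,\qquad \partial_\zeta\,\mathrm{Im}\,V^n=h(n)-h_k(n).$$

The multiplier $e^{-RV^n}$ preserves $L^2(H)$, where $H=\{y\cdot n\le Rh(n)\}$. As in Lemma 2, it follows that $\|\mathcal P_{RV}\phi\|\le\|\Pi_HU\phi\|$ for every $\phi$, with $U=e^{-iR\,\mathrm{Im}V^n}$.

Let $\varphi$ be real, smooth and compactly supported. Let $G$ be the closed convex hull of the sets $\Omega(k)$ with $k\in\mathrm{supp}\,\varphi$. Fix $\eta>0$, and suppose that $\delta=\mathrm{dist}(x,RG)\ge\eta R$. Choose $n$ with $x\cdot n=Rh_G(n)+\delta$.

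The phase in the Fourier integral for $(U\varphi_x)(y)$ is $k\cdot(y-x)-R\,\mathrm{Im}V^n$. For $y\in H$, its $\zeta$-derivative is at most $-\delta-(Rh(n)-y\cdot n)$. Its higher derivatives are $O(R)$, uniformly in $n$. Integrate by parts repeatedly in $\zeta$, and apply Plancherel's theorem in the other variables. This gives $\|\mathcal P_{RV}\varphi_x\|=O(\delta^{-N})$ for every $N$.

These points $x$ contribute $o(1)$ to (S1). For all other $x$ we use $\|\mathcal P_{RV}\varphi_x\|\le\|\varphi_x\|$. Letting $\eta\to0$ gives $\limsup R^{-d}\int\varphi^2\rho\le(2\pi)^{-d}|G|\int\varphi^2$. A fine quadratic partition of unity and the continuity of $\Omega(k)$ yield (S15).

#### C. No mass escapes to large momenta

Choose $b$ and $\tau$ such that $V\le V'=2\tau\sqrt{(b^2-k^2)_+}$, and put $\rho'=\rho_{RV'}$. For $Q>b$ let $g=2\sqrt{(Q^2-k^2)_+}$.

The potential $R(V'+\eta g)$ has the form (6). Its profile equals $Q$ on $(0,\eta R)$ and $b$ on $(\eta R,(\eta+\tau)R)$. By Lemma 1(d) and Theorem 2,

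$$\eta\liminf_{R\to\infty} R^{-d}\int g\rho'\ge c_dQ^{d+1}\int_0^\eta|\Omega_t|\,dt-c_db^{d+1}\eta|\Omega| .$$

Divide by $\eta$ and let $\eta\to0$. Since $\int(\rho'-\rho_0)=0$, we obtain

$$\limsup_{R\to\infty} R^{-d}\int(2Q-g)(\rho'-\rho_0)\le c_db^{d+1}|\Omega| .$$

On $|k|\le b$ the integrand is at least $-2b\rho_0$. On $|k|>b$, Lemma 1(a,d) gives $\rho'\ge\rho\ge\rho_0$. Hence, with $C$ independent of $Q$,

$$\limsup_{R\to\infty}R^{-d}\int_{|k|>Q}(\rho-\rho_0)\le C/Q .\tag{S16}$$

#### D. End of the proof

By (S16) and Lemma 1(a), $\liminf R^{-d}\int\chi_Q(\rho-\rho_0)\ge-C/Q$. Subtract from $\|V\|_\infty$ times this inequality the bound (S15) for the nonnegative function $\|V\|_\infty\chi_Q-V$. Letting $Q\to\infty$ and using (S14) gives a lower bound for $\liminf R^{-d}\int V\rho$. It matches (S15) for $g=V$, so

$$\lim_{R\to\infty}R^{-d}\int V\rho=(2\pi)^{-d}\int V(k)|\Omega(k)|\,dk .$$

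Insert (S13) and integrate over $\theta$, using Lemma 1(b). Dominated convergence applies by Lemma 1(a). This proves (10) for $\mathcal E(R\theta\tilde v)$, with $\tilde v$ in place of $v$.

By Lemma 1(c), $R^{-d-1}|\mathcal E(R\theta v)-\mathcal E(R\theta\tilde v)|\le C\|v-\tilde v\|_\infty$. As the mollifier shrinks, the polynomials therefore converge uniformly on the allowed interval of $\theta$. Their degrees are bounded, so their coefficients converge.

The true potential differs from $\beta v$ by $\log(1+e^{-\beta|\mu-\varepsilon|})$, which is bounded in $L^1\cap L^\infty$ for $\beta\ge1$. By Lemma 1(c), this changes $\mathcal E$ by $O(R^d)$. Formula (10) follows.

Finally, the functions $\theta\mapsto R^{-d-1}\mathcal E(R\theta v)$ are uniformly Lipschitz on $[0,\infty)$ by Lemma 1(c), so subsequential limits exist. Choose $b$ such that the support of $v$ lies in $\{|k|<b\}$. For each $\theta$ there is a $\tau$ with $\theta v\le2\tau\sqrt{(b^2-k^2)_+}$. By Theorem 2, every limit is bounded by $c_db^{d+1}r|\Omega|$, whatever the value of $\theta$. For small $\theta$ it equals the polynomial (10), whose linear coefficient is positive. It therefore cannot be real analytic on all of $(0,\infty)$. ∎
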